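# The Exact Exponential Price of Black-Box Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown linear dynamical system along one trajectory, with adversarial disturbances and convex costs, and without a stabilizing controller. Chen and Hazan showed that sublinear regret is attainable after an exponential start-up cost. The exponent in their upper bound grows with $kd_u$, the controllability index times the number of inputs. This can be quadratic in the state dimension $d_x$, whereas their lower bound is $2^{\Omega(d_x)}$.

We close this gap and find the leading constant in the exponent. Let $\beta$ bound the norms of the system matrices. An efficient randomized algorithm has start-up cost $(2\beta)^{O(d_x)}$ times a fixed polynomial in the remaining parameters, with the same $T^{2/3}$ and $\sqrt T$ regret rates. When $k=o(d_x)$ and the remaining parameters are subexponential, the cost is $\beta^{(2+o(1))d_x}$. The input matrix is unknown, and the system may be underactuated.

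For every fixed $\beta>1$, we prove a matching lower bound of $\beta^{(2-o(1))d_x}$ against randomized algorithms. It holds even without noise and with an input matrix known to be the identity.

## 1 Introduction

A learner placed in charge of an unstable system pays for every round it spends learning, because the state keeps growing in the meantime. A constant factor in the length of exploration therefore becomes a power in the cost.

Chen and Hazan [5] gave the first efficient algorithm for this black-box problem in the nonstochastic model, and proved that some exponential cost is unavoidable. This paper asks which exponential. The answer is that, to first order in the exponent, the learner must let the system grow for **one round per state dimension**. Ignorance of the actuators costs nothing further at this order.

### 1.1 Statement of results

The learner observes $x_t\in\mathbb R^{d_x}$, plays $u_t\in\mathbb R^{d_u}$, and is then shown a convex cost $c_t$. The state moves to
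$$x_{t+1}=Ax_t+Bu_t+w_t,$$
where $A,B$ are unknown and $w_t$ is bounded. Regret against a policy class $\Pi$ is
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi).$$
We call the term of a regret bound that does not depend on $T$ its *start-up cost*. As in [5], the system is $(k,\kappa)$ strongly controllable and $\|A\|,\|B\|\le\beta$.

| Result | Start-up cost | Regime |
|---|---|---|
| Upper bound [5] | $((2\beta)^k\kappa d_xd_u)^{O(d_u)}$ | general |
| Corollary 3(a) | $(2\beta)^{O(d_x)}(\kappa d_u)^{O(1)}$ | $k\le d_x$ |
| Corollary 3(b) | $\beta^{(2+o(1))d_x}$ | fixed $\beta>1$, $k+\log(\kappa d_u)=o(d_x)$ |
| Lower bound [5] | $2^{\Omega(d_x)}$ | $B=I$ |
| Theorem 9 | $\beta^{(2-o(1))d_x}$ | fixed $\beta>1$, $B=I$ |

*Table 1: Start-up costs, for constant cost scale and failure probability.*

1. **Upper bound.** The exponent drops from $kd_u$ to $d_x$, and the degree in $\kappa$ drops from $O(d_u)$ to an absolute constant. When $k=d_u=d_x$ and $\beta,\kappa$ are constant, this replaces $2^{O(d_x^2)}$ by $2^{O(d_x)}$. The gain is algorithmic: on quadratic costs, the last probe in [5] alone costs at least $(8\beta)^{6kd_u}$.

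2. **Exact rate.** In the regime of the third row, the worst-case start-up cost is $\beta^{(2+o(1))d_x}$.

3. **Necessary features.** Exponentially large controls cannot be avoided, which answers the closing question of [5]. No deterministic algorithm has an exponent independent of $d_u$.

The algorithm stabilizes the system before identifying it. Identifying $(A,B)$ takes at least $d_x+d_u$ rounds, which is too long. We instead apply a small random feedback and keep only $o(d_x)$ random input directions. We prove that the resulting system is still quantitatively controllable, and that $(1+o(1))d_x$ Gaussian inputs identify it despite adversarial noise. The remaining input directions are learned in closed loop, where waiting is cheap.

### 1.2 Related work

**Online and Nonstochastic Control.** Regret bounds without a stabilizing controller go back to [1], for stochastic noise. The nonstochastic model is due to [2]. Given a stabilizing controller, unknown systems admit $\tilde O(T^{2/3})$ regret for convex costs [9, 16] and $\tilde O(\sqrt T)$ regret for strongly convex costs [15]. We use these results as subroutines. The three-phase design, and the idea of overwhelming the noise with large inputs, come from [5].

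**The Cost of Stabilization.** Ghai et al. [8] obtain exponential $\ell_2$-gain bounds for fully actuated systems with misspecification. Ho [11] finds the exact minimax peak for a scalar system with known input gain. Hu et al. [12] exploit a small unstable subspace under additional assumptions. The deterministic lower bound in [5] already forces a state of norm $\beta^{d_x-1}$ at $\beta=2$. Its randomized counterpart has a much smaller exponent. Our lower bound follows the matrix-vector query viewpoint of [4, 5], with a different distribution and potential.

**Short Experiments.** Without noise, $d_x+d_u$ adaptively chosen inputs identify a controllable system [17], and stabilization can require less data than identification [19]. Robust experiment design is studied in [6, 14], and random feedback gains are used under stochastic noise in [7]. Our input reduction is a quantitative, randomized version of Heymann's lemma [10], which says that a suitable feedback makes a controllable system controllable from one input.

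## 2 Setting and Background

**Definition 1 (Strong Stability).** A gain $K$ is $(\kappa,\gamma)$ strongly stable for $(A,B)$ if $\|K\|\le\kappa$ and $A+BK=HLH^{-1}$ for some $H,L$ with $\|H\|\|H^{-1}\|\le\kappa$ and $\|L\|\le1-\gamma$.

**Definition 2 (Strong Controllability).** Write $C_k(A,B)=[B\ AB\ \cdots\ A^{k-1}B]$. The pair is $(k,\kappa)$ strongly controllable if $C_kC_k^\top\succeq I/\kappa$. Equivalently, every unit vector equals $C_kc$ for some $c$ with $\|c\|\le\sqrt\kappa$.

**Assumption 1.** The pair $(A,B)$ is $(k,\kappa)$ strongly controllable and $\|A\|,\|B\|\le\beta$, for known $k,\kappa,\beta\ge1$.

**Assumption 2.** $\|x_1\|\le1$, and $\|w_t\|\le1$ for every $t$.

**Assumption 3.** Each $c_t$ is convex, $c_t(0,0)=0$, and $\|\nabla c_t(x,u)\|\le GR$ whenever $\|x\|,\|u\|\le R$.

Assumption 3 gives $\nabla c_t(0,0)=0$, and hence $0\le c_t(x,u)\le2GR^2$ for such $x,u$. The system, costs and disturbances are fixed before the learner draws its randomness.

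### 2.1 Notations

We abbreviate $d=d_x$ and $m=d_u$. For a failure probability $\delta\in(0,1)$, let
$$\mathcal L=km+d+G+\beta+\kappa,\qquad \kappa^*=2k\beta^k\kappa,\qquad \Lambda=2^k\kappa^*dm/\delta .$$
This $\kappa^*$ is no larger than the parameter of the same name in [5]. Note that $\Lambda\ge4\beta dm/\delta$ and $\Lambda\ge2k(2\beta)^k$.

Constants in $O(\cdot)$ are absolute unless subscripted, and $\tilde O$ hides powers of $\log(T/\delta)$. We write $s_{\min}$ for the least singular value and $\dagger$ for the pseudoinverse.

### 2.2 Control with a known stabilizing controller

The class $\Pi$ consists of the linear dynamic controllers
$$s_{t+1}=A_\pi s_t+B_\pi x_t,\qquad u_t=C_\pi s_t+D_\pi x_t,\qquad s_1=0,$$
whose four matrices have norm at most $\kappa_\Pi$ and whose closed-loop transition matrix satisfies $\|A_{\rm cl}^t\|\le\kappa_\Pi(1-1/\kappa_\Pi)^t$. Here $\kappa_\Pi\ge\max\{2,\beta\}$ is given. Strongly stable linear controllers and disturbance-action controllers belong to $\Pi$ when $\kappa_\Pi$ is a suitable polynomial in their parameters and $\beta$.

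**Theorem 1 ([16]; [15, Theorem 3.2]).** Suppose the learner is given a $(\tilde\kappa,\tilde\gamma)$ strongly stable gain for an unknown system with $\|A\|,\|B\|\le\beta$, started at $0$. Suppose the disturbances have norm at most $W$, the costs satisfy Assumption 3, and both are oblivious. There is an efficient algorithm that, with probability at least $1-\delta$, has regret
$$\tilde O\big(\mathrm{poly}(d,m,G,\beta,W,\tilde\kappa,\tilde\gamma^{-1},\kappa_\Pi)\,T^{2/3}\big).$$
For twice continuously differentiable, $\alpha$-strongly convex costs, there is an efficient algorithm with $T^{2/3}$ replaced by $\mathrm{poly}(\alpha^{-1})\sqrt T$.

Both algorithms begin by adding standard Gaussian inputs to the given feedback. For horizons below their polynomial burn-in time, playing the given gain already meets these bounds.

## 3 Algorithm and main theorem

An integer $r\in[1,d]$ determines how many input directions are used at first. Set
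$$p=\lceil d/r\rceil,\quad \ell=k+r,\quad N=d+3p+4\ell,\quad \lambda=\beta(1+1/d),\quad M=\Lambda^{Cr^2},$$
where $C$ is a sufficiently large absolute constant. The subroutine Gain is given in Section 4.2. The subroutine $\mathrm{Decay}(K,j)$, called at state $x$, plays $u_t=Kx_t$ for $\lceil8j\log(1+\|x\|)\rceil$ rounds.

> **Algorithm 1: Stabilize, then identify**
>
> *Phase 1: Identification of a reduced system.*
>
> 1. Draw $K_0\in\mathbb R^{m\times d}$ and $S\in\mathbb R^{m\times2p}$ with i.i.d. $\mathcal N(0,\Lambda^{-4})$ entries.
> 2. For $t=1,\dots,N$, draw $g_t\sim\mathcal N(0,I_{2p})$ and play $u_t=K_0x_t+M\lambda^{t-1}Sg_t$.
> 3. Let $\bar x_t=x_t/(M\lambda^{t-1})$, and let $Z$ have columns $(\bar x_t,g_t)$ for $t\le N$. Set $[\hat F\ \hat D]=\lambda[\bar x_2\cdots\bar x_{N+1}]Z^\dagger$.
>
> *Phase 2: Controller recovery.*
>
> 4. Set $K_1=K_0+S\cdot\mathrm{Gain}(\hat F,\hat D,\ell)$.
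> 5. For $i=1,\dots,m$: run $\mathrm{Decay}(K_1,\ell)$, play $u_t=K_1x_t+Me_i$ once, and then play $u_t=K_1x_t$ for $k$ rounds.
> 6. Over the $m(k+1)$ rounds of step 5 outside Decay, regress $x_{t+1}$ on $(x_t,u_t-K_1x_t)$ by least squares. Call the result $[\hat A_1\ \hat B]$.
> 7. Set $K_2=\mathrm{Gain}(\hat A_1-\hat BK_1,\hat B,k)$ and run $\mathrm{Decay}(K_2,k)$.
>
> *Phase 3: Nonstochastic control.*
>
> 8. Run the algorithm of Theorem 1 with gain $K_2$ and failure probability $\delta/4$. Report its first state as $0$ and all later states truthfully.

**Theorem 2 (Main theorem).** Under Assumptions 1–3, for every integer $r\in[1,d_x]$, with probability at least $1-\delta$ Algorithm 1 satisfies
$$\mathrm{Regret}_T\le G\,\beta^{(2+6/r)d_x}\Lambda^{O(r^2)}+\tilde O\big(\mathrm{poly}(\mathcal L,\kappa^*,\kappa_\Pi)\,T^{2/3}\big).$$
For twice continuously differentiable, $\alpha$-strongly convex costs, the second term becomes $\tilde O(\mathrm{poly}(\mathcal L,\kappa^*,\kappa_\Pi,\alpha^{-1})\sqrt T)$. On the same event:

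1. Phases 1 and 2 take $\mathrm{poly}(d,m,k,\log\Lambda)$ rounds and arithmetic operations.
2. Their states and controls have norm at most $\beta^{(1+3/r)d_x}\Lambda^{O(r^2)}$.

The second term of the regret bound does not depend on $r$, so $r$ can be tuned to the first.

**Corollary 3.**

(a) If $k\le d_x$, then $r=1$ gives start-up cost $G(2\beta)^{O(d_x)}(\kappa d_u/\delta)^{O(1)}$.

(b) If $\log\Lambda\le d_x$, then $r=\lceil(d_x/\log\Lambda)^{1/3}\rceil$ gives start-up cost
$$G\,\beta^{2d_x}\exp\big(O_\beta(d_x^{2/3}\log^{1/3}\Lambda)\big).$$
For fixed $\beta>1$ and $k+\log(\kappa d_u/\delta)=o(d_x)$, this is $G\beta^{(2+o(1))d_x}$.

The start-up phase of [5] is deterministic, while ours costs a polynomial in $1/\delta$. One can take $\delta=2^{-d_x}$ in (a), or $\delta=e^{-o(d_x)}$ in (b), without changing the rates in Table 1.

## 4 Analysis Outline

This section states the main lemmas, which are proved in the appendix. The constant $C$ is chosen last. The exponents in these lemmas do not depend on it.

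### 4.1 Black-box identification of a reduced system

Phase 1 interacts with the pair
$$F=A+BK_0,\qquad D=BS,$$
which has only $2p$ inputs. The feedback $K_0$ is essential: if $A=\beta I$, then $(A,BS)$ is uncontrollable whenever $2p<d$.

**Lemma 4 (Input reduction).** With probability at least $1-\delta/8$, we have $\|[K_0\ S]\|\le1/(\beta d)$ and the pair $(F,D)$ is $(\ell,\Lambda^{O(r)})$ strongly controllable. In particular, $\|F\|\le\lambda$ and $\|D\|\le1$.

The data matrix $Z$ has $d+2p$ rows and only slightly more columns. Apart from noise, its projection on a fixed direction is a convolution of the Gaussian inputs. The next lemma shows that such a convolution loses at most $3\ell$ degrees of freedom in its small-ball probability.

**Lemma 5 (Small-ball bound).** Let $N\ge3\ell$. Let $\mathcal T$ be the lower triangular Toeplitz matrix with first column $(a_0,\dots,a_{N-1})\in[-1,1]^N$, and suppose $|a_j|\ge\tau>0$ for some $j\le\ell$. For $g\sim\mathcal N(0,I_N)$, every $y\in\mathbb R^N$ and every $\eta\in(0,1]$,
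$$\Pr\big[\|\mathcal Tg+y\|\le\eta\big]\le(3N^38^\ell\tau^{-3})^N\,\eta^{N-3\ell}.$$

A net argument then controls all directions at once.

**Lemma 6 (Phase 1).** Fix $K_0,S$ as in Lemma 4. With probability at least $1-\delta/4$ over $g_1,\dots,g_N$, simultaneously for all admissible disturbances,
$$\|[\hat F\ \hat D]-[F\ D]\|\le\Lambda^{O(r^2)}/M,$$
and $x_1,\dots,x_{N+1},u_1,\dots,u_N$ have norm at most $M\Lambda^{O(r)}\beta^{(1+3/r)d}$.

### 4.2 Computing a stabilizing controller

We compute gains by standard Riccati value iteration on a slightly inflated model.

> **Algorithm 2: $\mathrm{Gain}(\hat A,\hat B,k)$**
>
> Set $a=1+1/k$ and $P=I$. Repeat:
>
> 1. $K=-a^2(I+a^2\hat B^\top P\hat B)^{-1}\hat B^\top P\hat A$.
> 2. $P'=I+K^\top K+a^2(\hat A+\hat BK)^\top P(\hat A+\hat BK)$.
> 3. If $\det P'\le a\det P$, return $K$. Otherwise set $P=P'$.

**Lemma 7.** There is an absolute constant $c$ with the following property. Let $(A,B)$ be any pair satisfying Assumption 1, and put $\Theta=2k\beta^k\kappa$. If $\|\hat A-A\|,\|\hat B-B\|\le\Theta^{-c}$, then Gain stops after $O(kd\log\Theta)$ iterations. Its output is $(\Theta^c,1/(8k))$ strongly stable for $(A,B)$.

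A gain $K$ for $(F,D)$ gives a gain for $(A,B)$, because $F+DK=A+B(K_0+SK)$. Its stability parameters deteriorate with $r$. Steps 5–7 replace it by a gain whose parameters do not.

**Lemma 8 (Phase 2).** On the events of Lemmas 4 and 6, $K_2$ is $(\mathrm{poly}(\kappa^*),1/(8k))$ strongly stable for $(A,B)$. Phase 2 ends at a state of norm at most $\mathrm{poly}(\kappa^*)$. All its states and controls have norm at most $M\Lambda^{O(r)}\beta^{(1+3/r)d}$.

### 4.3 Nonstochastic control

Phase 3 starts with a good gain and a state of polynomial size. That state is absorbed into the first disturbance, so Theorem 1 applies. Every comparator forgets its initial condition geometrically, so restarting the comparison costs only a polynomial amount. Appendix C gives the details and completes the proof of Theorem 2.

## 5 Lower Bound on Black-box Control

A randomized black-box algorithm chooses $u_t$ as a measurable function of its observations and a random string. In this section it may also know $\beta$, $B$ and all the costs.

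**Theorem 9.** Fix $\beta>1$ and $\epsilon\in(0,1)$, and let $d\ge d_0(\beta,\epsilon)$. For every randomized algorithm there is an orthogonal matrix $O$ such that, on the system $x_{t+1}=\beta Ox_t+u_t$ with $x_1=e_1$,
$$\Pr\Big[\max_{t\le d}\|x_t\|\ge\beta^{(1-\epsilon)d}\Big]\ge1-\exp(-d^{1/5}).$$
On this event, for $c_t(x,u)=\|x\|^2+\|u\|^2$ and $T\ge d$,
$$\mathrm{Regret}_T\ge\beta^{2(1-\epsilon)d}-1-\beta^2 .$$

This system has $k=\kappa=1$ and $d_u=d_x$, so it lies in the regime of Corollary 3(b).

*Proof.* The gain $-\beta O$ belongs to $\Pi$ and has total cost $1+\beta^2$, so the second claim follows from the first. It suffices to prove the first with $3\epsilon$ in place of $\epsilon$. Terms written $o(1)$ tend to zero as $d\to\infty$, at a rate depending only on $\beta$ and $\epsilon$.

**The construction.** Draw $O$ from the Haar measure on the orthogonal group. By averaging over the random string, it is enough to prove the probability bound over $O$ for each deterministic algorithm. Define
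$$\mathcal S_t=\mathrm{span}(x_1,\dots,x_t),\qquad \mathcal R_t=\mathrm{span}(x_1)+O\mathcal S_{t-1},$$
with $\mathcal S_0=\{0\}$. Let $h_t$ be the component of $x_t$ orthogonal to $\mathcal S_{t-1}$. We consider rounds $t\le t^*=\lfloor(1-\epsilon)d\rfloor$, for as long as $h_1,\dots,h_t\ne0$.

**Information model.** The history up to the choice of $u_t$ reveals exactly the restriction of $O$ to $\mathcal S_{t-1}$. By invariance of the Haar measure, $Oh_t/\|h_t\|$ is conditionally uniform on the unit sphere of $(O\mathcal S_{t-1})^\perp$.

Inductively, $\dim\mathcal R_t=t$ almost surely, so $\mathcal R_t^\perp$ is a hyperplane in that space. Condition also on the coordinate of $Oh_t/\|h_t\|$ normal to this hyperplane. The remaining component is $\rho\xi$, where $\rho>0$ is now known and $\xi$ is uniform on the unit sphere of $\mathcal R_t^\perp$. Thus
$$\mathcal R_{t+1}=\mathcal R_t\oplus\mathrm{span}(\xi),\qquad x_{t+1}=\beta\rho\|h_t\|(\xi+c),$$
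where the vector $c$ is fixed by the conditioning.

**The potential.** Let $\mu=d^{-1/2}$ and $\nu=1/\mu-1$. Let $E_t$ be the orthogonal projector onto $\mathcal R_t^\perp$, and put $W_t=I-(1-\mu)E_t$. With $X_t=[x_1\cdots x_t]$ and $V_0=1$, define
$$V_t=\det(X_t^\top X_t)=\prod_{s\le t}\|h_s\|^2,\qquad \Delta_t=\det(X_t^\top W_tX_t),\qquad \Phi_t=\Delta_t/V_{t-1}.$$
Then $\Phi_1=1$. Since $W_t\preceq I$, we also have $\Phi_t\le\|h_t\|^2\le\|x_t\|^2$.

Let the columns of $U$ be an orthonormal basis of $W_t^{1/2}\mathcal S_t$, and put $P=UU^\top$. We have $W_t^{-1}=I+\nu E_t$, and $1+\nu z\ge(1+\nu)^z$ for $z\in[0,1]$. Hence
$$\frac{\|h_t\|^2}{\Phi_t}=\frac{V_t}{\Delta_t}=\det(I+\nu U^\top E_tU)\ge d^{\,\mathrm{tr}(PE_t)/2}.\tag{1}$$

**One step.** Put
$$b=\|P\xi\|^2,\qquad v=\mu^{-1/2}(I-P)W_t^{1/2}c,\qquad s=\langle\xi,v\rangle.$$
The conditional mean of $b$ is $\bar b=\mathrm{tr}(PE_t)/(d-t)$.

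A 1-Lipschitz function on the unit sphere of $\mathbb R^n$ exceeds its mean by $a$ with probability at most $2e^{-\Omega(na^2)}$ [18]. Since $d-t\ge\epsilon d$, a union bound shows that, with probability at least $1-\exp(-d^{1/5})$, every round under consideration satisfies
$$\rho^2\ge1-d^{-3/4},\qquad s^2\le d^{-3/4}\|v\|^2,\qquad \sqrt b\le\sqrt{\bar b}+d^{-3/8}.\tag{2}$$
We work on this event.

Let $Y=W_t^{1/2}[X_t\ \ \xi+c]$. The component of its last column orthogonal to the other columns is $y=\sqrt\mu\,((I-P)\xi+v)$. Since $W_{t+1}=W_t^{1/2}(I+\nu\xi\xi^\top)W_t^{1/2}$, the matrix determinant lemma gives
$$\frac{\Delta_{t+1}}{\beta^2\rho^2\|h_t\|^2}=\det\big(Y^\top(I+\nu\xi\xi^\top)Y\big)=\Delta_t\big[(1+\nu b)\|y\|^2+\nu\langle\xi,y\rangle^2\big].$$
Therefore $\Phi_{t+1}\ge\beta^2\rho^2q\,\Phi_t$, where
$$q=\|y\|^2+\nu\langle\xi,y\rangle^2=\mu(1-b+2s+\|v\|^2)+(1-\mu)(1-b+s)^2 .$$
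By (2), $\mu\|v\|^2\ge d^{1/4}s^2$. Using $2\mu s\ge-s^2-\mu^2$ and then minimizing over $s$,
$$q\ge(1-\mu)\big[(d^{1/4}-1)s^2+(1-b+s)^2\big]-\mu^2\ge(1-\mu)(1-d^{-1/4})(1-b)^2-\mu^2.\tag{3}$$

**The magnitude of the state.** If $\|x_t\|>\beta^d$ for some $t\le t^*$, we are done. Otherwise we show by induction that $\Phi_t\ge\beta^{2(1-\epsilon)(t-1)}$ for $t\le t^*+1$. This also ensures $h_t\neq0$.

Given the bound at $t\le t^*$, inequality (1) yields $d^{\mathrm{tr}(PE_t)/2}\le\beta^{2d}$. So
$$\bar b\le\frac{4\log\beta}{\epsilon\log d}=o(1).$$
By (2) and (3), $\rho^2q\ge1-o(1)\ge\beta^{-2\epsilon}$, which completes the induction. Finally, $\|x_{t^*+1}\|\ge\beta^{(1-\epsilon)t^*}\ge\beta^{(1-3\epsilon)d}$. ∎

**Corollary 10 (Exponential controls are necessary).** On the event of Theorem 9, for $T\ge d$, either some control has norm greater than $\frac{\beta-1}{2}\beta^{(1-\epsilon)d}$, or $\|x_T\|\ge(\frac{1+\beta}2)^{T-d}$. In the second case the regret is exponential in $T-d$.

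*Proof.* Suppose no control is that large. Whenever $\|x_t\|\ge\beta^{(1-\epsilon)d}$, we have $\|x_{t+1}\|\ge\beta\|x_t\|-\|u_t\|\ge\frac{1+\beta}2\|x_t\|$. ∎

## 6 Conclusion

The start-up cost of black-box control is exponential in the state dimension and only polynomial in $\kappa$ and $d_u$. When $k+\log(\kappa d_u)=o(d_x)$, its worst-case rate is $\beta^{(2+o(1))d_x}$, whether or not the input matrix is known.

For $k=\Theta(d_x)$, our bounds determine the exponent only up to a constant factor. The exact rate for deterministic algorithms with unknown $B$ is also not settled here.

## A Proofs for Section 4.1

We begin with two elementary facts. A version of the first appears in [5], and a sharper form of the second in [13].

**Lemma 11.** Under Assumption 1, for every $K$, the pair $(A+BK,B)$ is $(k,\kappa(1+k\beta^k\|K\|)^2)$ strongly controllable.

*Proof.* Steer $(A,B)$ from $0$ to a given unit vector in $k$ steps, with stacked inputs of norm at most $\sqrt\kappa$. The stacked states have norm at most $k\beta^k\sqrt\kappa$. The inputs $u_t-Kx_t$ produce the same trajectory in $(A+BK,B)$. ∎

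**Lemma 12.** If $\Gamma$ is a $p\times p$ standard Gaussian matrix and $H$ is fixed, then $\Pr[s_{\min}(H+\Gamma)\le t]\le p^{3/2}t$.

*Proof.* On this event, some column lies within $\sqrt p\,t$ of the span of the others. Condition on the other columns and project onto a unit vector orthogonal to them. Each column then has probability at most $\sqrt p\,t$ of being this close. ∎

### Proof of Lemma 4

We have $\mathbb E\|[K_0\ S]\|_F^2\le3md\Lambda^{-4}$. By Markov's inequality, the norm bound fails with probability at most $\delta/32$. We intersect with this event after estimating the probabilities below, and do not condition on it.

Write $S=[S_1\ S_2]$, with $p$ columns in each block. Put $\theta=\Lambda^{-8}$ and $\mathcal C_j=C_j(F,D)$.

**Step 1: growing a subspace.** Start with $\mathcal R_0=\{0\}$. Given $\mathcal R_j$, let $P_j$ be the orthogonal projector onto $\mathcal R_j^\perp$. If fewer than $p$ singular values of $P_jB$ exceed $\theta$, stop and set $J=j$. Otherwise put $\mathcal R_{j+1}=\mathcal R_j+\mathrm{range}(Y_j)$, where
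$$Y_0=BS_1,\qquad Y_j=FQ_j=AQ_j+BK_0Q_j\quad(j\ge1),$$
and the columns of $Q_j$ are an orthonormal basis of $\mathcal R_j\cap\mathcal R_{j-1}^\perp$.

For $j\ge1$, both $\mathcal R_j$ and $Q_j$ are determined by $S_1,K_0Q_1,\dots,K_0Q_{j-1}$. Also, $Q_j$ is orthogonal to $Q_1,\dots,Q_{j-1}$. Conditionally on this past, $K_0Q_j$ therefore has i.i.d. $\mathcal N(0,\Lambda^{-4})$ entries. The matrix $S_1$ plays the same role when $j=0$.

Let $U,\Sigma,V$ collect the top $p$ singular vectors and values of $P_jB$, so that $U^\top P_jB=\Sigma V^\top$. Then
$$U^\top P_jY_j=\Lambda^{-2}\,\Sigma\,(H+\Gamma),$$
where, conditionally, $H$ is fixed and $\Gamma$ is a $p\times p$ standard Gaussian matrix. So each step adds exactly $p$ dimensions almost surely, and $J\le r$. By Lemma 12, at each step
$$s_{\min}(P_jY_j)\ge\theta\Lambda^{-5}=\Lambda^{-13}\tag{4}$$
except with probability $p^{3/2}\Lambda^{-3}$.

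At the stopping time, let $V_*$ collect the $p'<p$ right singular vectors of $P_JB$ whose singular values exceed $\theta$. This matrix is independent of $S_2$. Apply Lemma 12 to $p'$ columns of $V_*^\top S_2$. Except with probability $p^{3/2}\Lambda^{-3}$, the matrix $E=(V_*^\top S_2)^\dagger V_*^\top$ satisfies
$$\|E\|\le\Lambda^5,\qquad V_*^\top(I-S_2E)=0.\tag{5}$$
If $p'=0$, take $E=0$.

The total failure probability is at most $\delta/32+(r+1)d^{3/2}\Lambda^{-3}\le\delta/8$. From now on assume the norm bound, (4) and (5).

**Step 2: the subspace is cheap to reach.** We claim that for $j\le J$, each $y\in\mathcal R_j$ equals $\mathcal C_jc$ with $\|c\|\le\Lambda^{15j}\|y\|$.

Write $y\in\mathcal R_{j+1}$ as $Y_jb+y'$ with $y'\in\mathcal R_j$. By (4), $\|b\|\le\Lambda^{13}\|y\|$. Since $\|Y_j\|\le2\beta$, also $\|y'\|\le\Lambda^{14}\|y\|$. For $j=0$ we have $y=D(b,0)$. For $j\ge1$, apply the induction hypothesis to $Q_jb$ and to $y'$, and use $F\mathcal C_jc=\mathcal C_{j+1}(0,c)$. This proves the claim.

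**Step 3: simulating the original inputs.** For any $u\in\mathbb R^m$,
$$Bu=BS_2Eu+(I-P_J)B(I-S_2E)u+P_JB(I-S_2E)u.$$
The first term is $D(0,Eu)$. The second lies in $\mathcal R_J$ and has norm at most $2\beta\Lambda^5\|u\|$. By (5), the third has norm at most $2\theta\Lambda^5\|u\|$. Step 2 therefore gives
$$Bu=\mathcal C_rc+e,\qquad\|c\|\le\Lambda^{O(r)}\|u\|,\qquad\|e\|\le2\Lambda^{-3}\|u\|.\tag{6}$$

By Lemma 11, each unit vector $x$ equals $\sum_{i<k}F^iBu_i$ with $\|u_i\|\le\Lambda$. Substitute (6), and use $\sum_{i<k}\|F^i\|\le k(2\beta)^k\le\Lambda/2$. We obtain $c$ with $\|c\|\le\Lambda^{O(r)}$ and $\|x-\mathcal C_\ell c\|\le1/\Lambda\le1/2$. Hence
$$\tfrac12\le\langle x,\mathcal C_\ell c\rangle\le\Lambda^{O(r)}\|\mathcal C_\ell^\top x\|$$
for every unit vector $x$, as required. ∎

### Proof of Lemma 5

We compare $\mathcal T$ with a nearby $\omega$-circulant matrix, a device from [3]. Let $f(z)=\sum_{i<N}a_iz^i$ and $\varrho=(\eta/N)^{1/N}$. Let $\mathfrak m$ be the geometric mean of $|f|$ on the circle $|z|=\varrho$.

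By Cauchy's estimate, some $z_0$ with $|z_0|=\varrho/2$ satisfies $|f(z_0)|\ge\tau(\varrho/2)^\ell$. The function $\log(N/|f|)$ is nonnegative and superharmonic on $|z|\le\varrho$. The Poisson kernel of this disc at $z_0$ is at least $1/3$. Thus $\log(N/|f(z_0)|)\ge\frac13\log(N/\mathfrak m)$, which gives
$$\mathfrak m\ge N^{-2}\tau^3(\varrho/2)^{3\ell}.\tag{7}$$

For $|\omega|=\varrho^N$, let $\mathcal T_\omega$ be the matrix of multiplication by $f$ on $\mathbb C[z]/(z^N-\omega)$ in the monomial basis. Each entry of $\mathcal T_\omega-\mathcal T$ has modulus at most $|\omega|$, so $\|\mathcal T_\omega-\mathcal T\|\le\eta$.

Moreover, $\det\mathcal T_\omega=\prod_{z^N=\omega}f(z)$. The average of $\log|\det\mathcal T_\omega|$ over the phase of $\omega$ is therefore $N\log\mathfrak m$. Choose $\omega$ with $|\det\mathcal T_\omega|\ge\mathfrak m^N$. From $\mathcal T_\omega^*\mathcal T_\omega\preceq2\mathcal T^\top\mathcal T+2\eta^2I$ we get
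$$\det(\mathcal T^\top\mathcal T+\eta^2I)\ge2^{-N}\mathfrak m^{2N}.$$
Markov's inequality and a Gaussian integral now give
$$\Pr[\|\mathcal Tg+y\|\le\eta]\le\sqrt e\;\mathbb E\,e^{-\|\mathcal Tg+y\|^2/(2\eta^2)}\le\frac{\sqrt e\;\eta^N}{\det(\mathcal T^\top\mathcal T+\eta^2I)^{1/2}}\le\sqrt e\Big(\frac{\sqrt2\,\eta}{\mathfrak m}\Big)^N.$$
Insert (7), and use $\varrho^{-3\ell N}=(N/\eta)^{3\ell}\le N^N\eta^{-3\ell}$. ∎

### Proof of Lemma 6

Let $n=d+2p$, and note that $N\le\Lambda^{O(1)}$. The normalized states satisfy
$$\lambda\bar x_{t+1}=F\bar x_t+Dg_t+\frac{w_t}{M\lambda^{t-1}}.\tag{8}$$
Let $Z^0$ be the value of $Z$ when $x_1$ and all disturbances vanish. Its $t$-th column is $\sum_{j<t}H_jg_{t-j}$, where
$$H_0=\begin{pmatrix}0\\ I\end{pmatrix},\qquad H_j=\begin{pmatrix}\lambda^{-j}F^{j-1}D\\0\end{pmatrix}\quad(j\ge1).$$
Since $\|F\|\le\lambda$ and $\|D\|\le1$, we have $\|H_j\|\le1$. For every disturbance sequence, the $t$-th column of $Z-Z^0$ has norm at most $t/M$. Thus
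$$\|Z-Z^0\|\le N^{3/2}/M.\tag{9}$$
Also $\mathbb E\|Z^0\|_F^2\le N^3$. So, except with probability $\delta/8$, we have $\|Z^0\|\le R:=\sqrt{8N^3/\delta}$.

**One direction.** Fix a unit vector $\xi\in\mathbb R^n$. We have $\lambda^\ell\le\Lambda^{r+1}$. By Lemma 4, there is then some $j\le\ell$ with $\|H_j^\top\xi\|\ge\tau$, where $\tau=\Lambda^{-O(r)}$ does not depend on $\xi$.

Put $v=H_j^\top\xi/\|H_j^\top\xi\|$, and condition on the components of all $g_t$ orthogonal to $v$. Then $(Z^0)^\top\xi$ has the form in Lemma 5, with $a_i=\xi^\top H_iv$ and Gaussian vector $(\langle v,g_t\rangle)_{t\le N}$. Consequently,
$$\Pr\big[\|(Z^0)^\top\xi\|\le\eta\big]\le\Lambda^{O(rN)}\eta^{N-3\ell}.$$

**All directions.** Take an $\eta/(2R)$-net of the unit sphere with at most $(6R/\eta)^n$ points. The probability that some net point satisfies $\|(Z^0)^\top\xi\|\le\eta$ is at most
$$\Lambda^{O(rN)}\eta^{N-3\ell-n}=\Lambda^{O(rN)}\eta^{p+\ell}.$$
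Since $N\le(r+4)(p+\ell)$, this is at most $\delta/8$ for $\eta=\Lambda^{-c_1r^2}$, where $c_1$ is a suitable absolute constant.

Outside the two failure events, $s_{\min}(Z^0)\ge\eta/2$. These events do not involve the disturbances. For $C$ large, (9) gives $s_{\min}(Z)\ge\eta/4$ and $\|Z\|\le R+1$. By (8), the estimation error is at most $4\sqrt N/(M\eta)=\Lambda^{O(r^2)}/M$.

**Magnitudes.** By the bound on $\|Z\|$ and (8), the states and controls have norm at most $M\lambda^N\Lambda^{O(1)}$. Finally,
$$\lambda^N\le e^{N/d}\beta^N\le e^{8+4k}\,\beta^{(1+3/r)d+3+4k+4r}\le\Lambda^{O(r)}\beta^{(1+3/r)d}.\qquad∎$$

## B Proofs for Section 4.2

### Proof of Lemma 7

Let $\varepsilon=\Theta^{-c}\le1/k$. Telescoping gives $\|\hat A^j\hat B-A^jB\|\le ek\beta^k\varepsilon$ for $j<k$. For $c$ large, $(\hat A,\hat B)$ is therefore $(k,4\kappa)$ strongly controllable. So is $(a\hat A,a\hat B)$, since scaling multiplies each block of $C_k$ by a factor of at least one.

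The scaled matrices have norm at most $b=a(\beta+\varepsilon)$, and $b^k\le e^2\beta^k$. In the scaled system, any unit state can be driven to $0$ in $k$ steps with stacked inputs of norm at most $2\sqrt\kappa\,b^k$. The cost $\sum_t(\|x_t\|^2+\|u_t\|^2)$ of doing so is at most $\Theta^{c_0}$, where $c_0$ is absolute and independent of $c$.

The successive matrices $P$ are the optimal finite-horizon cost matrices of the scaled system. Hence
$$I\preceq P\preceq P'\preceq\Theta^{c_0}I.$$
Each iteration that does not stop multiplies $\det P$ by more than $a$. This bounds the number of iterations by $O(kd\log\Theta)$.

At termination, the eigenvalues of $P^{-1}P'$ are at least one and their product is at most $a$. So $P'\preceq aP$. The formula for $P'$ then gives $\|K\|^2\le\Theta^{c_0}$ and
$$\|P^{1/2}(\hat A+\hat BK)P^{-1/2}\|\le a^{-1/2}\le1-\frac1{4k}.$$
Replacing $(\hat A,\hat B)$ by $(A,B)$ changes this norm by at most $\Theta^{c_0/2}(1+\|K\|)\varepsilon$. This is at most $1/(8k)$ for $c$ large. Take $H=P^{-1/2}$ in Definition 1. ∎

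### Proof of Lemma 8

**Decaying the system.** Suppose $K$ is $(\kappa',1/(8j))$ strongly stable. After playing $K$ for $s$ rounds from a state $x$, the state has norm at most
$$\kappa'e^{-s/(8j)}\|x\|+8j\kappa'.\tag{10}$$
In particular, $\mathrm{Decay}(K,j)$ ends at a state of norm at most $9j\kappa'$.

**The first gain.** Apply Lemma 7 to $(F,D)$, with index $\ell$ and norm bound $2\beta$. By Lemma 4, the corresponding $\Theta$ is $\Lambda^{O(r)}$. Lemma 6 supplies the required accuracy when $C$ is large. Therefore $K_1$ is $(\Lambda^{O(r)},1/(8\ell))$ strongly stable for $(A,B)$.

**The second gain.** Put $A_1=A+BK_1$. By (10), each pulse in step 5 starts from a state of norm at most $\Lambda^{O(r)}$. The $k+1$ regressors belonging to pulse $i$ are
$$(0,Me_i),\quad(MBe_i,0),\quad\dots,\quad(MA_1^{k-1}Be_i,0),$$
up to errors caused by that state and the disturbances. By (10), these errors have norm at most $\Lambda^{O(r)}$, independently of $M$.

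After a permutation of columns, the regressor matrix is thus within $\Lambda^{O(r)}$ of
$$M\begin{pmatrix}C_k(A_1,B)&0\\0&I_m\end{pmatrix}.$$
By Lemma 11, the regressor matrix has least singular value at least $M\Lambda^{-O(r)}$ when $C$ is large. The regression noise has norm at most $\sqrt{m(k+1)}$. Hence $\hat A_1-\hat BK_1$ and $\hat B$ are within $\Lambda^{O(r)}/M$ of $A$ and $B$.

Lemma 7, now with $\Theta=\kappa^*$, proves the claim about $K_2$. The bound on the final state follows from (10).

**Magnitudes.** By (10) and Lemma 6, the states and controls in the first call to Decay have norm at most $M\Lambda^{O(r)}\beta^{(1+3/r)d}$. Every later pulse starts from norm at most $\Lambda^{O(r)}$. So all later states and controls of Phase 2 have norm at most $M\Lambda^{O(r)}$. ∎

## C Proofs for Section 4.3

### Proof of Theorem 2

Fix $C$ large enough for Lemmas 6 and 8.

**Phases 1 and 2.** With probability at least $1-\delta/2$, all states and controls in these phases have norm at most $R_*=\beta^{(1+3/r)d}\Lambda^{O(r^2)}$. The phases last $N+O(m\ell\log R_*)$ rounds. This is polynomial in $d,m,k,\log\Lambda$, and is at most $\Lambda^{O(1)}$. Together with the iteration bound of Lemma 7, this proves items 1 and 2.

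Each round costs at most $2GR_*^2$, and the comparator's costs are nonnegative. These rounds therefore contribute at most $G\beta^{(2+6/r)d}\Lambda^{O(r^2)}$ to the regret. If the horizon ends during them, we are done.

**Phase 3.** Let $t_0$ be its first round, and condition on the past. The subroutine sees a valid trajectory started at $0$, with first disturbance $Ax_{t_0}+w_{t_0}$ and later disturbances $w_t$. These disturbances do not depend on its randomness. By Lemma 8, they have norm at most $W=\mathrm{poly}(\kappa^*)$.

Theorem 1 now applies with $\tilde\kappa=\mathrm{poly}(\kappa^*)$ and $\tilde\gamma=1/(8k)$. Except with probability $\delta/4$, the regret of this restarted problem is at most the second term of Theorem 2. The same holds in the strongly convex case. Two corrections remain.

First, the true cost in round $t_0$ is evaluated at $x_{t_0}$ instead of $0$. The first control is standard Gaussian or zero, so $\|u_{t_0}\|^2\le4m/\delta$ except with probability $\delta/4$. That round then costs at most $G\Lambda^{O(1)}$.

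Second, each $\pi\in\Pi$ has been restarted. Its original and restarted closed-loop states have norm at most $\kappa_\Pi^2$ and $W\kappa_\Pi^2$, respectively. From round $t_0+1$ onward they receive the same disturbances. Their difference $s$ rounds later therefore has norm at most
$$(W+1)\kappa_\Pi^3(1-1/\kappa_\Pi)^s.$$
By Assumption 3, their total costs from round $t_0$ onward differ by at most $G\,\mathrm{poly}(W,\kappa_\Pi)$, uniformly over $\Pi$.

Adding these contributions and the failure probabilities proves the theorem. ∎

## D Lower Bound for Deterministic Algorithms

**Proposition 13.** Let $d_u>d_x$ and $\beta\ge1$. For every deterministic algorithm, there is a noiseless $(1,1)$ strongly controllable system with $\|A\|,\|B\|\le\beta$ on which the state reaches norm $\beta^{d_u-d_x}$.

*Proof.* Present the algorithm with the costs $\|x\|^2+\|u\|^2$ and the states $x_t=\beta^{t-1}e_1$. Record its first $d_u-d_x$ controls. Choose $B$ with orthonormal rows orthogonal to all of them, and let $A=\beta I$. This system generates exactly the presented states through round $d_u-d_x+1$. ∎

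For example, fix $\beta>1$ and let $d_u=d_x^2$. Every deterministic algorithm then pays $\beta^{(2-o(1))d_x^2}$ on some $(1,1)$ strongly controllable system. On each such system, Algorithm 1 has start-up cost at most $\beta^{(2+o(1))d_x}$ with high probability.
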